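# Minimax Sure Screening in Time Course Studies with Arbitrarily Dependent Responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginal models leave the dependence among a subject's responses unspecified, so it is unclear whether $n$ subjects with $m$ visits each are worth $n$ observations or $nm$. For feature screening, the answer depends on the length of the retained list. Suppose that $s$ of $p$ coefficients are nonzero and that $s+k-1$ covariates may be retained. In marginal logistic regression with arbitrary, possibly covariate-dependent, dependence among the responses, we show that the minimax coefficient size for sure screening has order

$$\sqrt{\frac{\log p}{nm}}+\sqrt{\frac{\log\{e\min(s,k)\}}{nk}}+\frac{\log(es)}{n}.$$

In linear regression with $q>2$ error moments, the last term becomes $n^{-1+1/q}$. These results assume bounded sub-Gaussian covariates that are independent across visits, and bounded $\ell_1$ norms for the coefficients and the rows of the inverse information matrix. The lower bound also requires that $p$ exceed a multiple of the squared list length and that $s$ times the rate be at most one. Thus exact selection needs signals of order $n^{-1/2}$ however many visits there are, while screening can succeed at order $1/n$. The rate is attained by also retaining the covariates with the largest sandwich variances. The proof decomposes the estimating function into a part that behaves as if all $nm$ observations were independent and a remainder of dimension-free Euclidean norm.

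**Key words:** Generalized estimating equations; Longitudinal data; Minimax rate; Random slopes; Sandwich variance; Sure screening; Transportation inequality.

## 1 Introduction

Time course studies often record thousands of covariates on a few dozen subjects. The renal cancer trial analyzed by Xu, Zhu and Li (2014) had 33 patients and 12625 genes, and their first simulation has 30 subjects, 10 visits and up to 20000 covariates. Screening in such designs relies on repeated visits to make up for the shortage of subjects. Yet generalized estimating equations (GEE; Liang and Zeger, 1986) are attractive because they do not require a correct model for the dependence among visits. How much are the visits worth when that dependence is left entirely open?

Sure screening was developed for independent responses by Fan and Lv (2008) and Fan and Song (2010). Xu et al. (2014) introduced GEES, which ranks covariates by the GEE function evaluated at zero. Their theory treats a fixed number of visits and a common correlation matrix. It requires marginal signals of size $n^{-\kappa}$, with $\kappa<1/2$ and $\log p=o(n^{1-2\kappa})$. They asked for a systematic account of misspecified correlation, and for a theory covering covariates with no marginal signal. Later work treats varying coefficients (Cheng et al., 2014; Chu et al., 2016) and mixed models with known random effects (Ghosh and Thoresen, 2026).

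Related results on estimation and testing either restrict the dependence or pay for its worst case. Wang et al. (2012) use a common correlation matrix, and Li et al. (2022) use a known random-effects design. Zhou and Zhang (2026) let the covariance of a fixed number of responses depend on a fixed number of covariates. Belloni et al. (2016) allow general within-subject dependence and obtain a squared error of order $s\log p/(n\iota)$ for their Cluster-Lasso. Here $\iota$ ranges from $1$ under perfect dependence to $m$ under independence, and is determined by the least favorable covariate. A single random slope can therefore remove the entire benefit of the visits from that bound.

We show that dependence cannot be unfavorable for many covariates at once. Apart from noise of the size seen in $nm$ independent observations, it contributes an error of order $n^{-1/2}$ in *Euclidean norm over all $p$ coordinates*. This error can still cancel an active coefficient. Unless the cancellation is caused by events too rare to appear in the sample, however, it inflates the sandwich variance of that covariate, and only a few sandwich variances can be large.

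These facts lead to a procedure with two lists and to the rate in the abstract. We prove matching upper and lower bounds under the conditions summarized there, with no marginal signal condition. In the logistic model with $s$ fixed and $m\ge n\log p$, exact selection requires signals of order $n^{-1/2}$, whereas a list of length $n$ requires only order $n^{-1}$. The dimension enters only through $\log p/(nm)$. Under the same design conditions, an $\ell_1$-penalized independence GEE has squared error of order $1/n+s\log p/(nm)$. To our knowledge, neither this rate nor the dependence of the screening limit on list length has been obtained for unrestricted within-subject dependence.

Several ingredients come from elsewhere. We use the sub-Gaussian comparison theorem of van Handel (2025), which builds on work of Talagrand and J. Liu. We also adapt the proof of Talagrand's (1996) transportation inequality by Föllmer's drift (Lehec, 2013). Bounding the effect of a data-dependent choice by the information it carries is an idea of Russo and Zou (2020). Wasserstein bounds for the empirical distributions of data-dependent projections appear in Montanari and Zhou (2022) and Bartl and Mendelson (2026). Favoring options with large empirical variance is familiar from bandit algorithms (Audibert et al., 2009).

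Section 2 describes the procedure, and Section 3 gives the decomposition and the sure screening property. Section 4 removes the marginal signal condition. Section 5 gives the lower bounds, Section 6 discusses limitations, and the Appendix contains the proofs.

## 2 Variance-augmented GEE screening

### 2.1 Marginal models and estimating functions

We observe independent and identically distributed (iid) pairs $(Y_i,X_i)$, $i=1,\dots,n$. Here $Y_i\in\mathbb R^m$, and $X_i$ is an $m\times p$ matrix with rows $X_{it}^\top$, where $p\ge3$. The marginal model is

$$E(Y_{it}\mid X_{it})=a(X_{it}^\top\beta),\qquad t=1,\dots,m,\tag{2.1}$$

for a known function $a$. The active set $\mathcal M_0=\{j:\beta_j\ne0\}$ has size $s\ge1$. The dependence among $Y_{i1},\dots,Y_{im}$ is unrestricted and may vary with all of $X_i$.

Our statistics have the form

$$U_i=\frac1mZ_i^\top r_i,\qquad \hat\theta=u+\frac1n\sum_{i=1}^nU_i,\qquad \hat V_j=\frac1n\sum_{i=1}^nU_{ij}^2,\tag{2.2}$$

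where $Z_i$ is an $m\times p$ matrix, $r_i\in\mathbb R^m$, the pairs $(Z_i,r_i)$ are iid copies of $(Z,r)$, and $u\in\mathbb R^p$ is fixed. Write $\theta=u+EU_1$.

For a fixed working correlation matrix with inverse $\Omega$, the choice

$$u=0,\qquad Z_i=\Omega X_i,\qquad r_i=Y_i-a(0)\mathbf 1\tag{2.3}$$

gives the GEES statistic, up to scale. The quantity $\hat V_j$ is a diagonal entry of the middle matrix of the sandwich estimator. We call it the sandwich variance of covariate $j$.

### 2.2 A procedure with two lists

Given integers $d_1\ge1$ and $d_2\ge0$, variance-augmented GEE screening (VGEES) retains

$$\widehat{\mathcal M}=\{j:|\hat\theta_j|\text{ is among the }d_1\text{ largest}\}\ \cup\ \{j:\hat V_j\text{ is among the }d_2\text{ largest}\},\tag{2.4}$$

with ties broken arbitrarily.

**Remark 1.** With (2.3), the procedure needs one evaluation of the estimating function and no tuning beyond the two lengths. It uses the variance in the opposite way to a Wald statistic: a large variance is a reason to keep a covariate, because the data cannot rule it out.

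## 3 Sure screening properties of VGEES

Write $x\wedge y=\min(x,y)$, and let $\|\cdot\|_F$ be the Frobenius norm. We impose two conditions.

(C1) $E\exp\{\operatorname{tr}(A^\top Z)\}\le\exp(K^2\|A\|_F^2/2)$ for every $m\times p$ matrix $A$.

(C2) For some $q\in(2,\infty]$, the $L^q$ norm of $\|r\|_2/\sqrt m$ is at most $\sigma$.

Neither condition restricts the dependence between $Z$ and $r$, and this section does not use (2.1). Condition (C1) holds if the rows of $Z$ are independent, centered and $K$-sub-Gaussian. It also holds for a centered Gaussian matrix whose $mp\times mp$ covariance has operator norm at most $K^2$. Some such condition is needed, since visits that merely duplicate each other carry no new information. Condition (C2) holds if each $r_t$ has $L^q$ norm at most $\sigma$, and it parallels the $2+\delta$ moment condition of Xu et al. (2014). Binary responses correspond to $q=\infty$.

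Define

$$\lambda=\sqrt{\frac{\log p}{nm}},\qquad f_q=\begin{cases}n^{-1+1/q},&q<\infty,\\ \log(es)/n,&q=\infty,\end{cases}$$

$$b^*(k)=\lambda+\sqrt{\frac{\log\{e(s\wedge k)\}}{nk}}+f_q.\tag{3.1}$$

Bars denote averages over subjects.

**Theorem 1.** *Under (C1) and (C2), one can write $U_i=H_i+W_i$, where $(H_i,W_i)$ is a fixed measurable function of $(Z_i,r_i)$ and $EH_i=0$, so that*

$$\|W_i\|_2\le CK\big(\sigma+\|r_i\|_2/\sqrt m\big)\quad\text{almost surely},\tag{3.2}$$

$$\max_jEH_{ij}^2\le \frac{CK^2\sigma^2}{m},\qquad E\|\bar H\|_\infty^2\le CK^2\sigma^2\lambda^2,\tag{3.3}$$

$$E\max_j\frac1n\sum_{i=1}^nH_{ij}^2\le CK^2\sigma^2\Big(\frac1m+n^{2/q}\lambda^2\Big).\tag{3.4}$$

*The constant $C$ depends only on $q$.*

In effect, any dependence acts on the estimating function like a vector of random slopes $W_i$ with bounded total variance. In particular, for every $k$, fewer than $k$ covariates have $\operatorname{Var}(\hat\theta_j)$ larger than a constant times $K^2\sigma^2\{(nm)^{-1}+(nk)^{-1}\}$.

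**Theorem 2.** *Assume (C1) and (C2), and let $\delta\in(0,1)$. There is a constant $C$, depending only on $q$ and $\delta$, with the following property. Let $k\ge1$ be an integer, let $\mathcal M_0$ be any fixed set of $s$ indices, and suppose that*

$$\min_{j\in\mathcal M_0}|\theta_j|\ge b\ge CK\sigma\,b^*(k).$$

*Let $N=|\{j:|\theta_j|>b/4\}|$. If $d_1\ge N+k-1$ and $d_2\ge k-1$, then*

$$P(\mathcal M_0\subset\widehat{\mathcal M})\ge1-\delta.$$

*When $u=0$, we also have $N\le CK^2\sigma^2/b^2$.*

The theorem holds for all $n$, $m$ and $p$. Arbitrarily large $p$ can be offset by visits alone.

**Remark 2.** The working correlation enters only through $\theta$ and $K$. Its role in the bound is to remove serial dependence from the *covariates*. For example, let $X_{it}=F_i+E_{it}$, with independent centered $K$-sub-Gaussian terms. Under working independence, the constant in (C1) can be of order $\sqrt m$. An exchangeable working correlation with parameter $\alpha\in(0,1)$ has $\|\Omega\|_{\rm op}\le(1-\alpha)^{-1}$ and $\|\Omega\mathbf 1\|_2\le\alpha^{-1}$. Then (C1) holds with constant $K\{\alpha^{-2}+(1-\alpha)^{-2}\}^{1/2}$, whatever the correlation of the responses.

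**Remark 3.** With $\Omega=I$, a missed visit can be represented by $r_{it}=0$, and observed visits can carry known inverse probability weights. Theorem 2 then applies to the resulting $\theta$ under any missingness mechanism, provided (C1) and (C2) hold.

## 4 A corrected procedure without a marginal signal condition

Under (2.3), an active covariate may have $\theta_j=0$. One correction step removes this problem. For a matrix, let $\|\cdot\|_\infty$ be the largest absolute row sum and $\|\cdot\|_{\max}$ the largest absolute entry. We assume (2.1) and the following.

(C3) The vectors $X_{i1},\dots,X_{im}$ are iid copies of a vector $x$ with $\|x\|_\infty\le K$ and $Ee^{v^\top x}\le e^{K^2\|v\|_2^2/2}$ for all $v$.

(C4) The function $a$ is twice continuously differentiable with $a'>0$, and $\|\beta\|_1\le B$. For all $\|v\|_1\le B$, the matrix $\Gamma(v)=E\{a'(x^\top v)xx^\top\}$ is invertible and $\|\Gamma(v)^{-1}\|_\infty\le L$.

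(C5) For some $q\in(2,\infty]$, each error $Y_{it}-a(X_{it}^\top\beta)$ has $L^q$ norm at most $\sigma$.

The bounds $B$ and $L$ are taken as known, but the covariate distribution is not. Let $n\ge3$, and form three disjoint groups of $n_0=\lfloor n/3\rfloor$ subjects.

**Step 1.** Let $A'=a$ and $\tau\ge0$. On the first group, compute
$$\tilde\beta\in\arg\min_{\|v\|_1\le B}\ \frac1{n_0m}\sum_{i,t}\{A(X_{it}^\top v)-Y_{it}X_{it}^\top v\}+\tau\|v\|_1.$$

**Step 2.** Let $\hat\Gamma$ be the average of $a'(X_{it}^\top\tilde\beta)X_{it}X_{it}^\top$ over the second group. Let $\hat\Theta$ minimize $\|\Theta\hat\Gamma-I\|_{\max}$ over symmetric $\Theta$ with $\|\Theta\|_\infty\le L$.

**Step 3.** On the third group, apply (2.4) with $u=\tilde\beta$, $Z_i=X_i\hat\Theta$ and $r_{it}=Y_{it}-a(X_{it}^\top\tilde\beta)$.

Step 1 is a convex program. Step 2 is a linear program related to that of Cai et al. (2011). The vector $\hat\theta$ in Step 3 is a debiased estimator in the sense of van de Geer et al. (2014).

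In the next two theorems, $C$ depends only on $\delta,q,K,\sigma,B,L$ and $a$.

**Theorem 3.** *Under (2.1) and (C3)–(C5), with probability at least $1-\delta$,*

$$\|\tilde\beta-\beta\|_2^2\le\begin{cases}C(n^{-1}+\lambda),&\text{if }\tau=0,\\ C(n^{-1}+s\tau^2),&\text{if }\tau\ge C\lambda.\end{cases}$$

Taking $\tau=C\lambda$ gives the rate $1/n+s\log p/(nm)$. Arbitrary dependence thus adds at most order $1/n$ to the usual rate for $nm$ independent observations.

**Theorem 4.** *Assume (2.1) and (C3)–(C5), and take $\tau=0$. If $d_1\ge s+k-1$, $d_2\ge k-1$ and*

$$\min_{j\in\mathcal M_0}|\beta_j|\ge Cb^*(k),$$

*then Steps 1–3 give $P(\mathcal M_0\subset\widehat{\mathcal M})\ge1-\delta$.*

**Remark 4.** Suppose the total length is limited to $d=s+k-1$. Apply the theorem with $k'=\lceil k/2\rceil$. Since $s+2(k'-1)\le d$ and $b^*(k')\le\sqrt2\,b^*(k)$, signals of order $b^*(k)$ still suffice. If $d\ge4s$, one may split the length equally between the two lists without knowing $s$, and apply the theorem with $k'=\lceil d/4\rceil$.

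## 5 Minimax optimality

### 5.1 A lower bound for all procedures

Fix $K\ge1$, $B=1$ and $L\ge7$, and consider two cases.

- In the *linear case*, $a(x)=x$, $2<q<\infty$ and $\sigma\ge1+\sqrt q$.
- In the *logistic case*, the responses are binary, $a(x)=e^x/(1+e^x)$, $q=\infty$ and $\sigma=1$.

In either case, let $\mathcal P(s,b)$ be the set of laws satisfying (2.1) and (C3)–(C5) with exactly $s$ nonzero coefficients, each of absolute value at least $b$.

**Theorem 5.** *Let $k\ge1$ and $d=s+k-1$, and suppose that $p\ge400d^2$ and $s\,b^*(k)\le1$. In both cases, if $b\le b^*(k)/2400$, then*

$$\inf_{\widehat{\mathcal M}:\,|\widehat{\mathcal M}|\le d}\ \sup_{P\in\mathcal P(s,b)}P(\mathcal M_0\not\subset\widehat{\mathcal M})\ge\frac15.$$

*The infimum is over all procedures, including randomized ones.*

Theorems 4 and 5 and Remark 4 show that **$b^*(k)$ is the minimax signal for sure screening, up to constants**, throughout this range. Its first term is the cost of searching $p$ covariates with $nm$ observations. The second comes from random slopes spread over about $k$ covariates. The third comes from effects carried by subjects too rare to be sampled.

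**Remark 5.** The laws in the proof have a known covariate distribution. They also have the correct variance function and satisfy the stronger mean condition $E(Y_{it}\mid X_i)=a(X_{it}^\top\beta)$ of Pepe and Anderson (1994). Adding these assumptions therefore does not change the rate. Taking $k=1$ shows that the term $1/n$ in Theorem 3 cannot be removed by any estimator, because Euclidean error below $b/2$ identifies $\mathcal M_0$.

### 5.2 Why the second list is needed

Ranking by $|\hat\theta_j|$ alone can lose a polynomial factor, even with independent covariates and Gaussian errors.

**Proposition 1.** *Fix $n,p,s,d$ with $s\le n\wedge d$ and $p\ge9d$, and let $b=(4ns)^{-1/2}$. Let $\Omega=\Omega_m$ be deterministic positive definite matrices with $\|\Omega\|_F/\operatorname{tr}\Omega\to0$. In the linear case there are laws in $\mathcal P(s,b)$, with independent covariates and Gaussian errors, under which (2.3) and (2.4) with $d_1=d$ and $d_2=0$ give*

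$$\liminf_{m\to\infty}P(\mathcal M_0\not\subset\widehat{\mathcal M})\ge0.97\Big\{1-\exp\Big(-\tfrac1{60}\sqrt{s^3/d}\Big)\Big\}.$$

The condition on $\Omega$ covers independence, exchangeable and AR(1) working correlations with a fixed parameter in $[0,1)$. Take $s\asymp n^{1/4}$, $d\asymp n^{2/3}$ and $m$ sufficiently large. One list then fails with high probability at signals of order $n^{-5/8}$. In the same models, Theorem 2 with $\Omega=I$ and $q=6$ shows that two lists of the same total length succeed at order $n^{-5/6}\sqrt{\log n}$.

## 6 Discussion

Up to logarithms and under our conditions, the effective sample size for screening with binary responses is $n\min(m,k,n)$. With $q$ moments it is $n\min(m,k,n^{1-2/q})$. This gives a statistical reason for screening in longitudinal studies, in addition to the computational one: a longer list allows the repeated visits to be used without modeling their dependence.

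The results have limitations. They determine rates and not sharp constants, and we have not studied numerical performance. The minimax theorem assumes covariates that are independent across visits, although Theorems 1 and 2 allow serial dependence through (C1). The working correlation must be fixed or estimated from separate subjects, and estimated dropout weights are not covered. Our upper bounds include Poisson regression, but we prove lower bounds only for the linear and logistic cases.

## References

Audibert, J.-Y., Munos, R. and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, **410**, 1876–1902.

Bartl, D. and Mendelson, S. (2026). On the structure of marginals in high dimensions. arXiv:2603.17291.

Belloni, A., Chernozhukov, V., Hansen, C. and Kozbur, D. (2016). Inference in high-dimensional panel models with an application to gun control. *Journal of Business and Economic Statistics*, **34**, 590–605.

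Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, **106**, 594–607.

Cheng, M.-Y., Honda, T., Li, J. and Peng, H. (2014). Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data. *Annals of Statistics*, **42**, 1819–1849.

Chu, W., Li, R. and Reimherr, M. (2016). Feature screening for time-varying coefficient models with ultrahigh-dimensional longitudinal data. *Annals of Applied Statistics*, **10**, 596–617.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, **70**, 849–911.

Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Annals of Statistics*, **38**, 3567–3604.

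Ghosh, A. and Thoresen, M. (2026). Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models. arXiv:2606.27789.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **49**, 885–899.

Li, S., Cai, T.T. and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. *Journal of the American Statistical Association*, **117**, 1835–1846.

Liang, K.-Y. and Zeger, S.L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika*, **73**, 13–22.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Nagaev, S.V. (1979). Large deviations of sums of independent random variables. *Annals of Probability*, **7**, 745–789.

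Pepe, M.S. and Anderson, G.L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Communications in Statistics: Simulation and Computation*, **23**, 939–951.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory*, **66**, 302–323.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, **6**, 587–600.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, **42**, 1166–1202.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

Wang, L., Zhou, J. and Qu, A. (2012). Penalized generalized estimating equations for high-dimensional longitudinal data analysis. *Biometrics*, **68**, 353–360.

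Xu, P., Zhu, L. and Li, Y. (2014). Ultrahigh dimensional time course feature selection. *Biometrics*, **70**, 356–365.

Zhou, J. and Zhang, Z. (2026). Oracle power with a learned covariance in high dimensions. arXiv:2604.05055.

## 7 Appendix

We quote two results and then prove three lemmas. Unnumbered constants $C$ may change from line to line.

**Lemma 7.1** (van Handel, 2025, Corollary 1.2). *There is a universal constant $c_0$ with the following property. If a centered random vector $Z$ satisfies $P(|v^\top Z|>x)\le2e^{-x^2/2}$ for all unit vectors $v$ and all $x\ge0$, then it can be coupled with a standard Gaussian vector $G$ so that $Z=c_0E(G\mid Z)$.*

**Lemma 7.2** (Fuk–Nagaev inequality; Nagaev, 1979). *For iid centered variables $\xi_i$, $2<q<\infty$ and $x>0$,*

$$P(|\bar\xi|>x)\le\frac{C_qE|\xi_1|^q}{n^{q-1}x^q}+2\exp\Big(-\frac{c_qnx^2}{E\xi_1^2}\Big).$$

**Lemma 7.3.** *Let $\mu$ have density $f\le M$ with respect to the standard Gaussian law $\gamma$ on a Euclidean space. There is a coupling of $G\sim\mu$ and $G'\sim\gamma$ with $E\exp(\|G-G'\|_2^2/8)\le M^{1/2}$.*

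*Proof.* Let $(\xi_t)_{0\le t\le1}$ be a Brownian motion under $P$, and set $dQ=f(\xi_1)\,dP$. The density process is $F_t=h(t,\xi_t)$, where $h(t,x)=Ef(x+\xi_{1-t})$ is smooth, positive and at most $M$ for $t<1$. Put $v_t=\nabla\log h(t,\xi_t)$ and $A_t=\int_0^t\|v_w\|_2^2\,dw$.

By Itô's formula and Girsanov's theorem, $\xi'_t=\xi_t-\int_0^tv_w\,dw$ is a $Q$-Brownian motion on $[0,1)$, and
$$\log F_t=\int_0^tv_w^\top d\xi'_w+A_t/2.$$
Therefore
$$\exp\Big(-\frac12\int_0^tv_w^\top d\xi'_w-\frac{A_t}8\Big)=F_t^{-1/2}e^{A_t/8}\ge M^{-1/2}e^{\|\xi_t-\xi'_t\|_2^2/8}.$$
The left side is a positive $Q$-local martingale starting at one, so its mean is at most one. Let $t\uparrow1$ and apply Fatou's lemma. Under $Q$, we have $\xi_1\sim\mu$ and $\xi'_1\sim\gamma$. □

**Lemma 7.4.** *Let $W_1,\dots,W_n$ be iid vectors with mean $g$, such that $\|W_1\|_2$ has $L^q$ norm at most one, where $q\in(2,\infty]$. Fix a set $S$ of $s$ indices, an integer $k\ge1$ and $v\ge1/k$. Put $\ell=\log\{e(s\wedge k)\}$ and $Q_j=n^{-1}\sum_iW_{ij}^2$. With probability at least $1-\delta$, every $j\in S$ with $Q_j\le v$ satisfies*

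$$|\bar W_j-g_j|\le C_{q,\delta}\big(\sqrt{v\ell/n}+f_q\big).$$

*Proof.* Let $v_j=EW_{1j}^2$ and, for finite $q$, $w_j=E|W_{1j}|^q$. Then $\sum_jv_j\le1$ and $\sum_jw_j\le1$. Split $S$ into $S_0=\{j\in S:v_j\le k^{-2}\}$ and $S_1=S\setminus S_0$. We have
$$\sum_{j\in S_0}v_j^2\le k^{-2},\qquad |S_1|\le s\wedge k^2\le(s\wedge k)^2.$$

*Indices in $S_0$.* For finite $q$, Lemma 7.2 and $e^{-y}\le2/y^2$ give
$$\sum_{j\in S_0}P(|\bar W_j-g_j|>x)\le\frac{C}{n^{q-1}x^q}+\frac{C}{(nkx^2)^2}.$$
For $q=\infty$, Bernstein's inequality gives the same bound with the first term replaced by $2se^{-3nx/8}$. In both cases the bound is at most $\delta/2$ when $x$ is a large multiple of $(nk)^{-1/2}+f_q$.

*Indices in $S_1$.* For every real $y$,
$$e^{y-2y^2}\le1+y\mathbf 1\{|y|\le1/2\}.$$
For finite $q$ and $\eta>0$, this implies
$$E\exp(\pm\eta W_{1j}-2\eta^2W_{1j}^2)\le\exp\{\pm\eta g_j+(2\eta)^qw_j/2\}.$$
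By independence and Markov's inequality, with probability at least $1-2e^{-z}$,
$$|\bar W_j-g_j|\le2\eta Q_j+(2\eta)^{q-1}w_j+\frac{z}{n\eta}.\tag{7.1}$$

Put $\pi_j=\max(w_j,1/|S_1|)$, so that $\pi_j\le1$ and $\sum_{S_1}\pi_j\le2$. For index $j$, choose
$$z=\log\frac8{\delta\pi_j},\qquad\eta=\min\Big\{\Big(\frac z{nv}\Big)^{1/2},\Big(\frac z{n\pi_j}\Big)^{1/q}\Big\}.$$
The failure probabilities sum to at most $\delta/2$. If $Q_j\le v$, the right side of (7.1) is at most
$$3\sqrt{vz/n}+C(z/n)^{1-1/q}\pi_j^{1/q}.$$
This is of the required order, because $z\le C\ell$ and $z\pi_j^{1/q}\le C$.

For $q=\infty$, the middle term of (7.1) is absent when $\eta\le1/2$. Take $z=\log(4|S_1|/\delta)\le C\ell$ and $\eta=\min\{\sqrt{z/(nv)},1/2\}$. The resulting bound is $3\sqrt{vz/n}+2z/n$, which is again of the required order. □

**Lemma 7.5.** *Let $1\le s'\le h$, and let $T$ be a uniform $s'$-subset of a set $D$ of size $100h$. Given $T$, let $\zeta_j$, $j\in D$, be independent, with law $P_1$ for $j\in T$ and $P_0$ otherwise. Suppose that some probability measure $R$ satisfies $P_0\ge R/2$ and $P_1\ge R/(4s')$. Then every list of at most $h$ indices computed from $\zeta$, possibly with randomization, fails to contain $T$ with probability at least $0.21$.*

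*Proof.* Write $P_0$ and $P_1$ as mixtures giving $R$ the weights $1/2$ and $1/(4s')$, respectively. Let $\mathcal E$ be the set of indices drawn from the component $R$. The set $T\cap\mathcal E$ is nonempty with probability at least $1-e^{-1/4}$. Independently, Hoeffding's inequality gives $|\mathcal E\setminus T|\ge20h$ with probability at least $1-e^{-17}$.

Condition on $\zeta$, $\mathcal E$, $T\setminus\mathcal E$ and the randomization. The joint likelihood depends on $T\cap\mathcal E$ only through its size, so this set is uniform among the subsets of $\mathcal E$ of that size. On the two events above, the list contains it with conditional probability at most $h/|\mathcal E|\le1/20$. Finally, $0.95(1-e^{-1/4})(1-e^{-17})>0.21$. □

**Proof of Theorem 1.** By scaling, take $K=\sigma=1$. We first treat one subject.

*Reduction to a discrete label.* Let $J$ be the smallest nonnegative integer with $\|r\|_2\le2^J\sqrt m$, and set $\rho=2^J$. Then $\rho\le\max(1,2\|r\|_2/\sqrt m)$, so $E\rho^2\le5$ and $\|\rho\|_{L^q}\le3$.

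By (C1) and Lemma 7.1, there is a standard Gaussian $m\times p$ matrix $G$ with $Z=c_0E(G\mid Z)$. Take $G$ conditionally independent of $r$ given $Z$, so that $Z=c_0E(G\mid Z,r)$.

Using fresh randomness, round each coordinate of $r/\rho$ to a neighboring integer without bias. This gives $\Lambda\in\mathbb Z^m$ with
$$E(\Lambda\mid Z,r,G)=r/\rho,\qquad\|\Lambda\|_2\le2\sqrt m.$$
Since $\|\Lambda\|_1\le2m$, the vector $\Lambda$ takes at most $2^m\binom{3m}m\le16^m$ values. For a random matrix $A$, define
$$\mathcal T(A)=\frac{c_0\rho}mE(A^\top\Lambda\mid Z,r).$$
Then $U=\mathcal T(G)$.

*Decoupling.* Let $\pi$ be the probability mass function of $(J,\Lambda)$. Given $(J,\Lambda)=l$, the law of $G$ has density at most $1/\pi(l)$ with respect to the standard Gaussian law. Apply Lemma 7.3 for each $l$. On an extended probability space, this gives a standard Gaussian matrix $G'$ that is independent of $(J,\Lambda)$ and satisfies
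$$Ee^{\|G-G'\|_F^2/8}\le\sum_l\pi(l)^{1/2}\le4^m\sum_{j\ge0}P(J=j)^{1/2}\le2\sqrt5\cdot4^m.$$
Here we used the Cauchy–Schwarz inequality and $P(J=j)\le5\cdot4^{-j}$.

Write $G-G'=\Delta_1+\Delta_2$, where $\Delta_1$ is the projection of $G-G'$ onto the Frobenius ball of radius $4\sqrt m$. Let $\xi=\|\Delta_2\|_F$. On $\{\xi>0\}$ we have $\|G-G'\|_F^2\ge16m+\xi^2$. Hence
$$Ee^{\xi^2/8}\le1+2\sqrt5\,(4/e^2)^m\le6.$$
As $q>2$, Hölder's inequality gives $E\rho^2\xi^2\le C$.

*The decomposition.* Put $H'=\mathcal T(G')$, $W'=\mathcal T(\Delta_1)$ and $H''=\mathcal T(\Delta_2)$. Then
$$\|W'\|_2\le8c_0\rho,\qquad E\|H''\|_2^2\le\frac{4c_0^2}{m}E\rho^2\xi^2\le\frac Cm.$$
Given $(J,\Lambda)$, each coordinate of $(c_0\rho/m)G'^\top\Lambda$ is centered Gaussian with variance at most $4c_0^2\rho^2/m$. Since $\rho$ is a function of $r$ and also of $J$, Jensen's inequality gives
$$E(e^{yH'_j}\mid\rho)\le\exp(2c_0^2\rho^2y^2/m),\qquad y\in\mathbb R.\tag{7.2}$$
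In particular, $EH'=0$. Define
$$H=H'+H''-EH'',\qquad W=W'+EH''.$$
Then $U=H+W$ and $EH=0$, and (3.2) and the first bound in (3.3) hold.

*Sample bounds.* The term $H''-EH''$ contributes at most $C/(nm)$ to the second bound in (3.3) and at most $C/m$ to (3.4). It remains to treat $H'$.

Condition on $\rho_1,\dots,\rho_n$. By (7.2), each $\bar H'_j$ is sub-Gaussian with variance proxy $4c_0^2\sum_i\rho_i^2/(n^2m)$. The sub-Gaussian maximal inequality gives $E\|\bar H'\|_\infty^2\le C\lambda^2$.

Next, (7.2) implies $E[\exp\{m(H'_{ij})^2/(16c_0^2\rho_i^2)\}\mid\rho_i]\le\sqrt2$. With $\rho_*=\max_i\rho_i$, Jensen's inequality and independence give
$$E\Big[\exp\Big\{\frac{m\sum_i(H'_{ij})^2}{16c_0^2\rho_*^2}\Big\}\,\Big|\,\rho_1,\dots,\rho_n\Big]\le\exp\Big(\sum_i\frac{\rho_i^2}{\rho_*^2}\Big).$$
Summing over $j$ and applying Jensen's inequality once more,
$$E\max_j\sum_i(H'_{ij})^2\le\frac{16c_0^2}mE\Big(\rho_*^2\log p+\sum_i\rho_i^2\Big).$$
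Since $E\rho_*^2\le9n^{2/q}$, (3.4) follows. □

**Proof of Theorem 2.** Take $K=\sigma=1$. For $k>n$ we have $b^*(n)\le Cb^*(k)$, so we may assume $k\le n$. Let $g=EU_1=EW_1$. Then
$$\hat\theta-\theta=\bar H+(\bar W-g),$$
and $\|W_1\|_2$ has $L^q$ norm at most $C$ by (3.2). In particular $\|g\|_2\le C$, which proves the bound on $N$ when $u=0$.

Let $Q_j=n^{-1}\sum_iW_{ij}^2$ and $v_H=m^{-1}+n^{2/q}\lambda^2$. By Theorem 1 and Markov's inequality, for a large constant $C_1$ the following hold together with probability at least $1-\delta/2$:
$$\|\bar H\|_\infty\le C_1\lambda,\quad\max_j\frac1n\sum_iH_{ij}^2\le C_1v_H,\quad\sum_jQ_j\le C_1,\quad\|\bar W-g\|_2^2\le\frac{C_1}n.\tag{7.3}$$

At most $k-1$ indices have $Q_j>C_1/k$. Hence at most $k-1$ have $\hat V_j>2C_1(k^{-1}+v_H)$, and all of these are on the second list. Every index outside that list therefore satisfies
$$Q_j\le2\hat V_j+2C_1v_H\le6C_1(k^{-1}+v_H).$$

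Apply Lemma 7.4 to a constant multiple of the $W_i$. Outside a further event of probability $\delta/2$, every $j\in\mathcal M_0$ that is not on the second list satisfies
$$|\bar W_j-g_j|\le C\Big\{\sqrt{\frac\ell{nk}}+\sqrt{\frac\ell{nm}}+\lambda\sqrt{\ell\, n^{2/q-1}}+f_q\Big\}\le Cb^*(k).$$
The last step uses $\ell\le2\log p$, $\ell\le\log(en)$ and $q>2$. If the constant in the theorem is large enough, this bound and $\|\bar H\|_\infty$ are both at most $b/8$. Each such $j$ then has $|\hat\theta_j|\ge3b/4$.

Any index $l$ with $|\theta_l|\le b/4$ and $|\hat\theta_l|\ge3b/4$ has $|\bar W_l-g_l|\ge3b/8$. By (7.3), the number of these indices is at most $8C_1/(nb^2)$, which is less than $k$. So at most $N+k-1\le d_1$ indices have $|\hat\theta_l|\ge3b/4$, and all are on the first list. Every member of $\mathcal M_0$ is thus on one of the two lists. □

**Proof of Theorem 3.** Let $\mathcal L$ be the unpenalized objective in Step 1, and put $\Delta=\tilde\beta-\beta$. Let $\Sigma=Exx^\top$, and let $\hat\Sigma$ be its sample version on the first group. Note that $n_0\ge n/5$.

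Apply Theorem 1 with $Z_i=X_i$ and $r_i$ equal to the error vector. Then $-\nabla\mathcal L(\beta)=\bar H+\bar W$, and $EW_i=0$ by (2.1). By Markov's and Hoeffding's inequalities, with probability at least $1-\delta$,
$$\|\bar H\|_\infty\le C\lambda,\qquad\|\bar W\|_2\le Cn^{-1/2},\qquad\|\hat\Sigma-\Sigma\|_{\max}\le C\lambda.$$

The derivative $a'$ is bounded away from zero on $[-KB,KB]$. Also $\lambda_{\min}(\Sigma)\ge1/\{La'(0)\}$, because the operator norm of a symmetric matrix is at most its row-sum norm. Using $\|\Delta\|_1\le2B$, we obtain positive constants $c_1,c_2$ such that
$$\mathcal L(\tilde\beta)-\mathcal L(\beta)-\nabla\mathcal L(\beta)^\top\Delta\ge c_1\Delta^\top\hat\Sigma\Delta\ge c_2\|\Delta\|_2^2-C\lambda\|\Delta\|_1.$$
The optimality of $\tilde\beta$ now gives
$$c_2\|\Delta\|_2^2\le C_2\lambda\|\Delta\|_1+Cn^{-1/2}\|\Delta\|_2+\tau(\|\beta\|_1-\|\tilde\beta\|_1).$$

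If $\tau=0$, bound $\|\Delta\|_1$ by $2B$ to obtain the first claim. If $\tau\ge C_2\lambda$, the first and last terms on the right sum to at most $2\tau\|\Delta_{\mathcal M_0}\|_1\le2\tau\sqrt s\,\|\Delta\|_2$. This gives the second claim. □

**Proof of Theorem 4.** Let $\Delta=\tilde\beta-\beta$. Apply Theorem 3, and apply Hoeffding's inequality conditionally on the first group. With probability at least $1-\delta/2$,
$$\|\Delta\|_2^2\le C(n^{-1}+\lambda),\qquad\|\hat\Gamma-\Gamma(\tilde\beta)\|_{\max}\le C\lambda.$$
Since $\Gamma(\tilde\beta)^{-1}$ is feasible in Step 2,
$$\|\hat\Theta\Gamma(\tilde\beta)-I\|_{\max}\le2L\|\hat\Gamma-\Gamma(\tilde\beta)\|_{\max}\le C\lambda.$$

Condition on the first two groups. Taylor's formula gives
$$a(x^\top\beta)-a(x^\top\tilde\beta)=-a'(x^\top\tilde\beta)x^\top\Delta+R(x),\qquad|R(x)|\le C(x^\top\Delta)^2.$$
The target of Step 3 therefore satisfies
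$$\theta-\beta=\{I-\hat\Theta\Gamma(\tilde\beta)\}\Delta+\hat\Theta E\{xR(x)\},$$
and so
$$\|\theta-\beta\|_\infty\le C\lambda\|\Delta\|_1+C\|\Delta\|_2^2\le C(\lambda+n^{-1})\le Cb^*(k).$$

Let $\beta_{\min}=\min_{j\in\mathcal M_0}|\beta_j|$. If the constant in the theorem is large enough, then $\|\theta-\beta\|_\infty\le\beta_{\min}/8$. With $b=7\beta_{\min}/8$, we have $|\theta_j|\ge b$ on $\mathcal M_0$ and $|\theta_j|\le b/4$ elsewhere, so $N=s$.

On the third group, (C1) holds with constant $KL$, because $\|\hat\Theta\|_{\rm op}\le L$. Condition (C2) holds with constant $\sigma+C$. Theorem 2, with error probability $\delta/2$, completes the proof. □

**Proof of Theorem 5.** Let all covariates be independent uniform signs. Then (C3) holds, and $\Gamma(v)=I$ in the linear case.

In the logistic case, for $\|v\|_1\le1$, the diagonal entries of $\Gamma(v)$ are at least $a'(1)>0.19$. An off-diagonal entry is an averaged mixed difference of $a'$, so
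$$|\Gamma_{jl}(v)|\le|v_jv_l|\sup|a'''|=|v_jv_l|/8.$$
The off-diagonal absolute row sums are at most $|v_j|(1-|v_j|)/8\le1/32$. Diagonal dominance gives $\|\Gamma(v)^{-1}\|_\infty\le7$.

Set $c=1/200$. We prove the bound $1/5$ at three values of $b$, one for each term of (3.1). Each value lies between $c/4$ and $c$ times its term, so the largest is at least $b^*(k)/2400$. This suffices, since $\mathcal P(s,b)$ grows as $b$ decreases.

In each construction, $\beta=b\mathbf 1_{S_0\cup T}$, where $S_0$ is a fixed set of size $s-s'$ and $T$ is a random disjoint set of size $s'$. The assumption $sb^*(k)\le1$ gives $\|\beta\|_1\le1$ and $s\le n$.

*The first term.* Take $b=c\lambda$ and $s'=1$, with $T$ uniform over the $p-s+1$ indices outside $S_0$. Let the responses be conditionally independent, with standard normal errors in the linear case. Each alternative has Kullback–Leibler divergence at most $nmb^2/2$ from the law with coefficient vector $b\mathbf 1_{S_0}$.

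Under that reference law, the list contains an independent $T$ with probability at most $d/(p-s+1)\le1/(10\sqrt p)$. By the data processing inequality, the average success probability is at most
$$\frac{(c^2/2)\log p+\log2}{\log(10\sqrt p)}<\frac45.$$

*A latent construction for the other two terms.* Let $h=s'+k-1\le d$. Choose a set $D$ of $100h$ indices disjoint from $S_0$, and let $T$ be a uniform $s'$-subset of $D$.

Each subject has a latent vector $\omega_i\in\mathbb R^D$, independent of $X_i$. Its coordinates are independent, with law $Q_1$ on $T$ and $Q_0$ on $D\setminus T$. Put $\zeta_j=(\omega_{1j},\dots,\omega_{nj})$, $P_0=Q_0^{\otimes n}$, $P_1=Q_1^{\otimes n}$ and $\eta(x)=b\sum_{j\in S_0}x_j$.

In the linear case, $Q_0$ and $Q_1$ will have means $0$ and $b$, and $v_\omega=\sum_j\operatorname{Var}(\omega_{ij})$ will be at most $1/2$. Define
$$Y_{it}=\eta(X_{it})+X_{it,D}^\top\omega_i+\epsilon_{it},\qquad\epsilon_{it}\text{ iid }N(0,1-v_\omega).$$
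Given $X_i$, each response has mean $X_{it}^\top\beta$ and variance one.

In the logistic case, we will have $(bs')^2\le16c^2/n$ and, for every sign vector $x$,
$$\Big|E\sin(x_D^\top\omega_i)-2b\sum_{j\in T}x_j\Big|\le9(bs')^2.\tag{7.4}$$
Define
$$\Pi(x,\omega)=a(\eta(x))+\tfrac12a'(\eta(x))\sin(x_D^\top\omega).$$
Since $|\eta(x)|\le1$, this lies in $[0.14,0.86]$. Let $\bar\Pi(x)=E\Pi(x,\omega_i)$. By Taylor's formula and (7.4), the difference $\chi(x)=a(x^\top\beta)-\bar\Pi(x)$ satisfies
$$|\chi(x)|\le3(bs')^2\le48c^2/n.$$

Independently of everything else, declare each subject exceptional with probability $1/(100n)$. An ordinary subject has conditionally independent Bernoulli responses with means $\Pi(X_{it},\omega_i)$. For an exceptional subject, the means are $\bar\Pi(X_{it})+100n\chi(X_{it})$. These lie in $[0,1]$ because $4800c^2=0.12$. Then $E(Y_{it}\mid X_i)=a(X_{it}^\top\beta)$ exactly. Replacing the exceptional subjects by ordinary ones changes the law of the sample by at most $0.01$ in total variation.

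After this replacement, the data in both cases are generated from $\zeta$ by a kernel that does not depend on $T$. A successful list contains $S_0$, so it has at most $h$ elements in $D$. Lemma 7.5 then gives failure probability at least $0.21-0.01=1/5$. It remains to choose $Q_0$ and $Q_1$ and check the conditions used above.

*The second term.* Let $s'=s\wedge\lceil k^{1/3}\rceil$ and $b=c\sqrt{\log(es')/(nk)}$. Then $(s\wedge k)^{1/3}\le s'\le s\wedge k$ and $|D|\le200k$. Also
$$(bs')^2\le\frac{c^2(s')^3}{nk}\le\frac{8c^2}n.$$

Take $Q_0=N(0,1/(2|D|))$ and $Q_1=N(\nu,1/(2|D|))$. In the linear case let $\nu=b$, so that each error is standard normal. In the logistic case let $\nu=2e^{1/4}b$. Then
$$E\sin(x_D^\top\omega_i)=e^{-1/4}\sin\Big(\nu\sum_{j\in T}x_j\Big),$$
and (7.4) follows from $|\sin y-y|\le y^2$ and $\nu\le3b$.

Let $R$ be $P_0$ conditioned on $\sum_i\omega_{ij}\ge0$, so that $P_0\ge R/2$. On this event,
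$$\frac{dP_1}{dP_0}\ge e^{-n|D|\nu^2}\ge(es')^{-1800c^2}\ge\frac1{2s'}.$$
Hence $P_1\ge R/(4s')$.

*The third term, linear case.* Let $s'=1$ and $b=cn^{-1+1/q}$. Let $Q_0$ be the point mass at zero. Under $Q_1$, let $\omega$ equal $2nb$ with probability $1/(2n)$ and zero otherwise.

Then $v_\omega\le2nb^2\le1/2$ and $\|\omega-b\|_{L^q}\le2b(2n)^{1-1/q}\le1$. The errors therefore have $L^q$ norm at most $1+\sqrt q$. With $R=P_0$, we have $P_1\ge\{1-1/(2n)\}^nR\ge R/2$.

*The third term, logistic case.* Let $s'=s\wedge\lceil n^{1/4}\rceil$ and $b=c\log(es')/n$. As $s\le n$, we have $s'\ge s^{1/4}$. Also $(bs')^2\le c^2(s')^4/n^2\le16c^2/n$.

Let $Q_0$ be the point mass at zero. Under $Q_1$, let $\omega$ equal $\pi/2$ with probability $2b$ and zero otherwise. With $\mathrm i=\sqrt{-1}$,
$$E\exp(\mathrm i\,x_D^\top\omega_i)=\prod_{j\in T}(1+z_j),\qquad z_j=2b(\mathrm ix_j-1).$$
Since $\sum_j|z_j|=2\sqrt2\,bs'\le1$, the product differs from $1+\sum_jz_j$ by at most $8(bs')^2$. Taking imaginary parts gives (7.4). With $R=P_0$,
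$$P_1\ge(1-2b)^nR\ge(es')^{-4c}R\ge R/(4s').$$
This completes the proof. □

**Proof of Proposition 1.** Take independent uniform signs as covariates, and let
$$Y_{it}=X_{it}^\top\omega_i+\epsilon_{it},\qquad\epsilon_{it}\text{ iid }N(0,1/2).$$
Let the coordinates of $\omega_i$ be independent, with law $N(b,1/(4s))$ on $\mathcal M_0$, law $N(0,1/(32d))$ on a disjoint set $D$ of size $8d$, and value zero elsewhere. Given $X_i$, each response is $N(X_{it}^\top\beta,1)$ with $\beta=b\mathbf 1_{\mathcal M_0}$. Since $s\le n$, this law belongs to $\mathcal P(s,b)$.

The entries of $X_i^\top\Omega X_i/\operatorname{tr}\Omega-I$ and of $X_i^\top\Omega\epsilon_i/\operatorname{tr}\Omega$ are centered, with variances at most $2\|\Omega\|_F^2/(\operatorname{tr}\Omega)^2$. Hence $m\hat\theta/\operatorname{tr}\Omega-\bar\omega\to0$ in probability as $m\to\infty$.

Let $w=(32nd)^{-1/2}$. For $l\in D$, we have $P(|\bar\omega_l|>w/2)>0.61$. By Hoeffding's inequality, with probability at least $0.97$, at least $d$ indices in $D$ satisfy $|\bar\omega_l|>w/2$.

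For $j\in\mathcal M_0$, we have $\bar\omega_j\sim N(b,b^2)$ and $w/b=\sqrt{s/(8d)}\le1$. With $\varphi$ the standard normal density,
$$P(|\bar\omega_j|<w/2)\ge\varphi(2)\frac wb\ge\frac1{60}\sqrt{\frac sd}.$$
So, independently of the coordinates in $D$, some active index satisfies $|\bar\omega_j|<w/2$ with probability at least $1-\exp(-\sqrt{s^3/d}/60)$.

When both events occur, at least $d$ indices strictly outrank an active one in $|\bar\omega|$. This is an open condition, so the portmanteau theorem gives the stated lower limit. □
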